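# Semiparametric Inference under Open-Set Label Shift with Unrestricted Known Classes and a Weakly Identified Novel Class

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under open-set label shift, the test data contain a class with no labeled examples. Liu et al. (2025a) proved normal and chi-square limits for inference on the class proportions when all classes are exponential tilts of one baseline and the novel class is fixed. We remove both requirements. First, only the novel class has to be a tilt. The other classes need no smoothness or common support, and our estimator attains the semiparametric efficiency bound. Second, the novel proportion $\pi_K$ and its separation $\Delta$ from the known classes may vanish as the sample size $N$ grows. Under a linear independence condition, both limits hold whenever $\sqrt N\pi_K\Delta^2\to\infty$. If this quantity is bounded, no estimator of $\pi_K$ is uniformly consistent in ratio. We also obtain confidence sets with uniform asymptotic coverage, including when the novel class is absent.

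## 1 Introduction

### 1.1 Open-Set Label Shift Problem

Let $Y\in\{0,\dots,K\}$ be a class label, $X$ a Euclidean covariate vector, and $F_k$ the distribution of $X$ in class $k$. The training data are independent samples of fixed sizes $n_0,\dots,n_{K-1}$ from the known classes $F_0,\dots,F_{K-1}$. The test data are an independent unlabeled sample of size $m$ from
$$F_{\rm te}=\sum_{k=0}^K\pi_kF_k. \tag{1}$$
Class $K$ is the novel class. This is the open-set label shift (OSLS) problem of Garg et al. (2022), and $K=1$ gives positive-unlabeled (PU) learning. We seek estimates and confidence sets for the $\pi_k$'s.

### 1.2 Challenges and Related Work

Without restrictions on $F_K$ the proportions are not identifiable, because part of a known class can be absorbed into the novel one. Three groups of results are relevant.

The first group takes the proportions as known (Ward et al., 2009), or assumes irreducibility or separability (Blanchard et al., 2010; Garg et al., 2022). Its emphasis is on point estimation and classification.

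The second group uses the density ratio model (DRM) of Anderson (1979); see Lancaster and Imbens (1996), Qin (1999) and Liu et al. (2025b). For $K=1$, the linear tilt has since been enlarged to additive and block additive forms (Sang et al., 2025; arXiv:2612.47769). The closest work to ours is Liu et al. (2025a), which treats general $K$. Their Theorem 1 gives asymptotic normality of the maximum empirical likelihood estimator, a $\chi^2_1$ limit for the likelihood ratio of each $\pi_k$, and Gaussian limits for the estimated distribution functions. It has two limitations. It requires every known class to be a tilt of $F_0$, and the authors leave the removal of this requirement as an open problem. It also holds the novel class fixed, so it does not cover a class that is rare, close to a known class, or absent.

The third group studies vanishing components in parametric mixtures. Gadat et al. (2020) found the scale $\sqrt N\pi_K\Delta^2$ for a two-component location mixture of known shape, with risk bounds that match up to logarithms. Do et al. (2023) give related rates. These are bounds on estimation error when the baseline is known. We need limit distributions when the baseline and the other classes are unknown.

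Our tools have several precedents. We use optimally weighted moments (Hansen, 1982; Chamberlain, 1987), a growing list of instruments (Donald et al., 2003), and a regularized weight (Carrasco and Florens, 2000). The pilot estimator uses all instruments, as in Domínguez and Lobato (2004). Reparameterizing near a point of identification failure follows Han and McCloskey (2019), and comparing mixing measures by their moments follows Wu and Yang (2020). Switching procedures according to estimated identification strength follows Andrews and Cheng (2014).

### 1.3 Our Contributions and Overview

1. We establish the three limit statements of Liu et al. (2025a), for a minimum chi-square method, when any subset of the non-baseline known classes is unrestricted. No density ratio between the unrestricted classes is estimated. In their model we recover exactly their covariance matrix.

2. For a fixed novel class, we prove semiparametric efficiency. Our identification conditions are necessary, and for continuous features they hold for all but finitely many values of the novel slope.

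3. For a rare or poorly separated novel class, we prove the normal and $\chi^2_1$ limits whenever $\sqrt N\pi_K\Delta^2\to\infty$, however slowly. This threshold is sharp for the normal limit, and the rate $N^{-1/2}\Delta^{-2}$ for $\pi_K$ is optimal.

4. We construct confidence sets that are uniformly valid on both sides of the threshold.

Section 2 treats identifiability, Section 3 the method and main theorem, and Section 4 optimality and uniform coverage. Section 5 is a discussion. The Appendix gives the covariance matrix and regularity conditions. Proofs are in the supplementary material that follows it.

## 2 Identifiability under a Partial Density Ratio Model

Let $f_s$ be the density of $F_s$ with respect to $\mu=F_0+\dots+F_{K-1}$. Let $\phi$ be a given Borel map into $\mathbb R^q$, and write $z=(1,\phi(x)^\top)^\top$. Fix $r\in\{1,\dots,K\}$ and put $J=\{1,\dots,r-1\}\cup\{K\}$. We assume
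$$f_k=f_0\,e^{\gamma_k^\top z},\qquad \gamma_k=(\alpha_k,\beta_k^\top)^\top,\quad k\in J, \tag{2}$$
and set $\gamma_0=0$. The distributions $F_0,F_r,\dots,F_{K-1}$ are unrestricted. The model of Liu et al. (2025a) is the case $r=K$. When $r=1$, only the novel class is modeled.

The parameter is $\theta=((\gamma_k)_{k\in J},\pi_1,\dots,\pi_K)$, with $\pi_0=1-\sum_{k\ge1}\pi_k$. It ranges over the set $\Theta$ where all $\pi_k\ge0$ and each $\gamma_k$ lies in a closed ball $\Gamma$ centered at zero. A superscript $o$ marks true values. The known classes do not depend on $N=m+\sum_kn_k$, but the $\pi_k^o$'s and $\gamma_K^o$ may.

Put $u_\theta=\pi_0+\sum_{k\in J}\pi_ke^{\gamma_k^\top z}$ and
$$f_{k,\theta}=e^{\gamma_k^\top z}f_0\quad(1\le k<r),\qquad f_{{\rm te},\theta}=u_\theta f_0+\sum_{k=r}^{K-1}\pi_kf_k .$$
For the other known classes put $f_{k,\theta}=f_k$. Call $\theta$ *compatible* if $f_{s,\theta}=f_s$ almost everywhere for every sample $s\in\{0,\dots,K-1,{\rm te}\}$.

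**Assumption 1.** The fractions $c_k=n_k/N$ and $c_{\rm te}=m/N$ have positive limits.

**Assumption 2** (fixed novel class). The value $\theta^o$ does not depend on $N$, and $\pi_K^o>0$. Moreover, (i) $\theta^o$ is the only compatible point of $\Theta$; (ii) $f_0,\dots,f_{K-1}$ and the $q+1$ coordinates of $zf_K$ are linearly independent.

Part (i) is identifiability, and Theorem 2 shows that part (ii) is necessary for regular estimation. Both are mild.

**Lemma 1.** *Suppose $f_0,\dots,f_{K-1}$ are linearly independent and the support of $\phi(X)$ under $F_0$ has an interior point. There is a finite set $\mathcal B$, determined by the known classes and $\phi$, such that Assumption 2(i)–(ii) holds whenever $\pi_K^o>0$ and $\beta_K^o\notin\mathcal B$. If all known classes are tilts of $F_0$, then $\mathcal B$ is the set of their slopes, whatever $r$ is used.*

Some condition on $\phi$ is needed. Take $K=1$, $F_0$ uniform on $(0,2)$, and $\phi(x)=(\log x,\log(1+x))^\top$. Both $x$ and $(1+x)/2$ are density ratios of the form (2), and
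$$\tfrac34+\tfrac14\,x=\tfrac12+\tfrac12\cdot\tfrac{1+x}2 .$$
Thus $\pi_1=1/4$ and $\pi_1=1/2$ cannot be distinguished, although Assumptions 1–2 of Liu et al. (2025a) hold. Their Lemma 1 therefore needs an extra condition. When comparing with their theorem, we count identifiability among its hypotheses.

To describe a weakly identified novel class, define
$$\kappa_N(\theta)=\sqrt N\,\pi_K\min_{0\le k<r}|\beta_K-\beta_k|^2 .$$
Let $j$ attain the minimum at $\theta^o$. Write $\Delta=|\beta_K^o-\beta_j^o|$ and $\kappa_N=\sqrt N\pi_K^o\Delta^2$. An *exponential polynomial* on $\mathbb R^q$ is a finite sum of terms $p(y)e^{\beta^\top y}$, with $p$ a polynomial and $\beta\in\mathbb R^q$.

**Assumption 3** (drifting novel class). (i) The slopes $\beta_0^o,\dots,\beta_{r-1}^o$ are distinct. (ii) If $G$ is an exponential polynomial and $G(\phi)f_0+\sum_{k=r}^{K-1}b_kf_k=0$ almost everywhere, then $G\equiv0$ and $b=0$. (iii) $\kappa_N\to\infty$.

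Part (ii) prevents tilts of $F_0$ from being hidden among the unrestricted classes. For $r=K$, it holds if the support of $\phi(X)$ has an interior point. It also holds if $\phi(x)=x$ and $F_0,F_r,\dots,F_{K-1}$ are nondegenerate normal laws with distinct covariances, because the terms decay at different rates along a generic line. Part (iii) allows any $\pi_K^o\gg N^{-1/2}$ at fixed separation, and any $\Delta\gg N^{-1/4}$ at fixed proportion.

## 3 Minimum Chi-Square Method

### 3.1 Moment Restrictions

Pool the data as $(S_i,X_i)$, $1\le i\le N$, where $S_i$ names the sample containing $X_i$. Let $\mathbb E$ be expectation under $P(S=s,X\in dx)=c_sF_s(dx)$. The pooled average of a function $v$ then has mean $\mathbb Ev$. With $\iota_s=1(S=s)/c_s$, let $\rho(\theta)\in\mathbb R^r$ have coordinates
$$\rho_k(\theta)=\iota_k-e^{\gamma_k^\top z}\iota_0\quad(1\le k<r),\qquad \rho_{\rm te}(\theta)=\iota_{\rm te}-u_\theta\iota_0-\sum_{k=r}^{K-1}\pi_k\iota_k .$$
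Writing $\bar f=\sum_sc_sf_s$, we have
$$\bar f\;\mathbb E\{\rho_s(\theta)\mid X\}=f_s-f_{s,\theta}. \tag{3}$$
So the model is the restriction $\mathbb E\{\rho(\theta^o)\mid X\}=0$, and $\rho$ contains no unknown function.

Choose instruments $h_1,h_2,\dots$ with $|h_l|\le1$ and $h_l=0$ wherever $|\phi|>C_0+\log l$, for a constant $C_0$. The list must include the indicator of each set $\{x\in A:|\phi(x)|\le i\}$, where $A$ is a rational box and $i$ is an integer. Such lists exist, since entries may be repeated, and other instruments may be placed first. A function that integrates to zero against every $h_l$ vanishes almost everywhere.

Let $M_l(\theta)=\mathbb E\{h_l\rho(\theta)\}$, and let $\hat M_l(\theta)$ be the corresponding pooled average. Stack $h_1\rho(\theta),\dots,h_L\rho(\theta)$ into $g(\theta)$, with mean $M_{1:L}(\theta)$ and average $\hat M_{1:L}(\theta)$.

### 3.2 Algorithm

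1. Compute a minimizer $\tilde\theta$ over $\Theta$ of $\hat d(\theta)=\max_{l\le N}2^{-l}|\hat M_l(\theta)|$.
2. Set $\tilde\kappa=\kappa_N(\tilde\theta)$ and $L=\bar L+\lceil\log(1+\tilde\kappa)\rceil$, for any fixed integer $\bar L\ge1$.
3. Set $\hat\Omega=\sum_sc_s\hat\Omega_s+L^{-1}{\rm Id}$, where $\hat\Omega_s$ is the empirical covariance of $g(\tilde\theta)$ within sample $s$.
4. Compute a minimizer $\hat\theta$ over $\Theta$ of $Q(\theta)=N\hat M_{1:L}(\theta)^\top\hat\Omega^{-1}\hat M_{1:L}(\theta)$.

Step 2 ties the number of instruments to the estimated strength of identification. This is what lets the method reach the threshold without a logarithmic loss. Define
$$R_{N,k}(p)=\min_{\theta\in\Theta:\,\pi_k=p}Q(\theta)-Q(\hat\theta),\qquad \mathcal C_k=\{p:R_{N,k}(p)\le\chi^2_{1,1-\alpha}\}.$$
For each sample $s$, let $\hat F_s$ be its empirical distribution function. When $\hat\pi_K>0$, put $\hat F_K=(\hat F_{\rm te}-\sum_{k<K}\hat\pi_k\hat F_k)/\hat\pi_K$.

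### 3.3 Asymptotic Properties

The matrix $\Sigma$ is defined in (4) in the Appendix. Let $\sigma_k^2$ be the variance it assigns to $\pi_k$, for $k=0,\dots,K$.

**Theorem 1.** *Let $1\le r\le K$. Suppose Assumption 1, Conditions C1–C2 in the Appendix, and either Assumption 2 or Assumption 3 hold. Then, as $N\to\infty$:*

*(i) $\sqrt N(\hat\pi_k-\pi_k^o)/\sigma_k\overset d\to N(0,1)$ for $k=0,\dots,K$. Here $\sigma_k\asymp\Delta^{-2}$ for $k\in\{j,K\}$, and $\sigma_k\asymp1$ otherwise. Under Assumption 2, also $\sqrt N(\hat\theta-\theta^o)\overset d\to N(0,\lim\Sigma)$.*

*(ii) $R_{N,k}(\pi_k^o)\overset d\to\chi^2_1$ for $k=0,\dots,K$. The smallest and largest points of $\mathcal C_k$ are $\hat\pi_k\pm\sigma_k(\chi^2_{1,1-\alpha}/N)^{1/2}\{1+o_p(1)\}$.*

*(iii) Suppose $j$ is constant and $(\beta_K^o-\beta_j^o)/\Delta$ converges, as is automatic under Assumption 2. Then $\sqrt N(\hat F_k-F_k)$ for $k<K$, and $\sqrt N\pi_K^o\Delta(\hat F_K-F_K)$, converge weakly to mean-zero Gaussian processes.*

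Poor separation thus slows the estimation of only two proportions: those of the novel class and of its nearest neighbor. The next result shows that nothing is lost asymptotically for $\theta$ in the original model.

**Proposition 1.** *Let $r=K$, let $\theta^o$ be fixed with $\pi_K^o>0$, and assume C1–C2. If the matrix $W_*$ of Liu et al. (2025a) is nonsingular, then Assumption 2(ii) holds and $\Sigma$ equals their covariance matrix $W_*^{-1}$.*

For a fixed $\theta^o$ that is identifiable without bounds on the $\gamma_k$'s, the ball $\Gamma$ can be chosen from the data. Take the smallest integer radius for which $\min\hat d\le N^{-1/4}$, and add one. By (S8) below and compactness, this gives, with probability tending to one, a fixed ball whose interior contains the true values.

## 4 Optimality and Uniformly Valid Confidence Sets

**Theorem 2.** *Suppose Assumption 1 and C1–C2 hold.*

*(i) Under Assumption 2, $\hat\theta$ is regular in model (1)–(2). The limit law of every regular estimator of $\theta$ is a convolution of $N(0,\lim\Sigma)$ with another distribution.*

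*(ii) If $\theta^o$ is fixed, $\pi_K^o>0$ and Assumption 2(ii) fails, no regular $\sqrt N$-consistent estimator of $\theta$ exists.*

*(iii) Let $\kappa_N>0$. There is a constant $c>0$ with the following property. For large $N$ there is a parameter $\theta'$ with the same known classes, $\pi_K^o\le\pi_K'\le2\pi_K^o$ and $\kappa_N(\theta')\le\kappa_N$, such that every estimator misses $\pi_K$ by at least*
$$c\min(\pi_K^o,\;N^{-1/2}\Delta^{-2})$$
*with probability at least $1/4$ under $\theta^o$ or under $\theta'$.*

Part (iii) shows that the rate in Theorem 1(i) is optimal. If $\kappa_N$ is bounded, it shows that no estimator $T_N$ has $T_N/\pi_K\to1$ in probability along both sequences. Hence no nonnegative estimator has $(T_N-\pi_K)/s_N\overset d\to N(0,1)$ along both, for any constants $s_N>0$. Indeed, nonnegativity would force $\pi_K/s_N\to\infty$, and so consistency in ratio. Assumption 3(iii) therefore cannot be weakened in Theorem 1(i).

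Valid inference is still possible below the threshold. Define
$$\mathcal C_k^+=\begin{cases}\mathcal C_k,&\tilde\kappa>\log N,\\ \{\pi_k:\theta\in\Theta,\ \hat d(\theta)\le N^{-1/2}\log N\},&\text{otherwise.}\end{cases}$$

**Theorem 3.** *Suppose Assumptions 1 and 3(i)–(ii) hold. With the known classes fixed, let $\mathcal K$ be a compact set of true values, each of which satisfies the requirements on $\theta^*$ in C1–C2. It may contain points with $\pi_K=0$ or $\Delta=0$. Then*
$$\liminf_{N\to\infty}\ \inf_{\theta^o\in\mathcal K}P(\pi_k^o\in\mathcal C_k^+)\ge1-\alpha,\qquad k=0,\dots,K .$$
*Moreover, $P(\mathcal C_k^+=\mathcal C_k)\to1$ along sequences in $\mathcal K$ with $\kappa_N/\log N\to\infty$.*

## 5 Discussion

Efficient inference under OSLS does not require a model relating the known classes, and the chi-square calibration remains valid down to the point where $\pi_K$ ceases to be estimable in ratio.

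Several questions remain. Our results concern global minimizers of nonconvex criteria in fixed dimension, and we have not studied finite-sample performance. We make no efficiency claim for the $\hat F_k$'s, and $\hat F_K$ need not be monotone. We have also not shown that the empirical likelihood ratio of Liu et al. (2025a) itself reaches the threshold when $r=K$.

## Appendix: Form of $\Sigma$ and Regularity Conditions

Write $\rho=\rho(\theta^o)$, and let $U=\partial_\theta\log f_{S,\theta}(X)$ at $\theta^o$. Let $\mathcal R$ be the space of square-integrable functions of the form $h(X)^\top\rho$. The orthogonal projection onto $\mathcal R$ is
$$\Pi v=\mathbb E(v\rho^\top\mid X)\,\mathbb E(\rho\rho^\top\mid X)^+\rho ,$$
where $+$ denotes the Moore–Penrose inverse. Conditional expectations given $X$ are finite sums, so they always exist. Define
$$V=\Pi U,\qquad \mathcal I=\mathbb E(VV^\top),\qquad \psi=\mathcal I^{-1}V,\qquad \Sigma=\mathbb E\{{\rm Var}(\psi\mid S)\}. \tag{4}$$
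These quantities are evaluated at the current $\theta^o$ and $c_s$. The regularity conditions are as follows.

- **C1.** $\theta^o\to\theta^*$, where each $\gamma_k^*$ is interior to $\Gamma$ and $\pi_k^*>0$ for $0\le k<K$.
- **C2.** $\int e^{\beta^\top\phi}dF_0<\infty$ for $\beta$ in a neighborhood of each $\beta_k^*$, $k\in J$. If $\pi_K^*=0$, the same holds near $2\beta_K^*$.

For fixed $\theta^o$ with $\pi_K^o>0$, these are Conditions C3 and C1 of Liu et al. (2025a).

## Supplementary Material: Proofs

### S1 Proof of Lemma 1

An exponential polynomial that vanishes on an open set vanishes identically, so $G\mapsto G(\phi)f_0$ is injective. The space $\mathcal G$ of exponential polynomials with $G(\phi)f_0\in{\rm span}(f_0,\dots,f_{K-1})$ therefore has dimension at most $K$. Let $\mathcal B$ be the finite set of exponents occurring in a basis of $\mathcal G$. If all known classes are tilts, this is the set of their slopes.

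Let $\theta$ be compatible. Injectivity gives $\gamma_k=\gamma_k^o$ for $k<r$. Also,
$$G(y)=\pi_K^oe^{\alpha_K^o+\beta_K^{o\top}y}-\pi_Ke^{\alpha_K+\beta_K^\top y}$$
belongs to $\mathcal G$. Since $\beta_K^o\notin\mathcal B$, its two terms cancel. Linear independence gives $\pi_k=\pi_k^o$ for $k<K$, and then $\pi_K=\pi_K^o$ and $\gamma_K=\gamma_K^o$. Likewise, no nonzero affine function times $e^{\beta_K^{o\top}y}$ lies in $\mathcal G$. This gives Assumption 2(ii). ∎

### S2 Local Coordinates

The conditions of Theorem 1 are in force unless stated otherwise, and $N$ is large. The positive constants $C,c$ do not depend on $N$. Put
$$\epsilon=\pi_K^o\Delta^2,\qquad\kappa=\kappa_N=\sqrt N\epsilon,\qquad\delta=\gamma_K-\gamma_j,\qquad\Delta_*=\lim\Delta.$$
Under either Assumption 2 or 3, $\kappa\to\infty$ and $\beta_0^o,\dots,\beta^o_{r-1}$ are distinct. Passing to subsequences, we may assume that $j$ is constant and $(\beta_K^o-\beta_j^o)/\Delta$ converges. By C2, the normalizing intercept is a smooth function of the slope near $\beta_K^*$. Hence $\delta^o/\Delta$ has a limit $\bar\delta$ whose slope part is a unit vector.

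For $k<K$ put $\bar\pi_k=\pi_k+\pi_K1(k=j)$. Let $\xi=(\gamma_1,\dots,\gamma_{r-1},\bar\pi_1,\dots,\bar\pi_{K-1})$ and $w=\pi_K\delta$. When $\pi_K>0$,
$$u_\theta=\sum_{k<r}\bar\pi_ke^{\gamma_k^\top z}+\pi_Ke^{\gamma_j^\top z}\big(e^{w^\top z/\pi_K}-1\big). \tag{S1}$$
Define coordinates $t=t(\theta)$ and a size $\eta$ by
$$t_1=\frac{\xi-\xi^o}\epsilon,\qquad t_2=\frac{w-w^o}\epsilon,\qquad t_3=\frac{\pi_K}{\pi_K^o}-1,\qquad \eta=|\theta-\theta^o|+|t_3| .$$
Every $\pi_k$ is affine in $t$, and $\delta-\delta^o=(\Delta^2t_2-\delta^ot_3)/(1+t_3)$. Three facts follow.

- If $|t_3|\le1/2$, then $\eta\le C|t|$.
- A fixed small ball of values of $t$ corresponds to points of $\Theta$.
- If $t\to0$, then $\kappa_N(\theta)/\kappa\to1$. Indeed, $\delta-\delta^o=o(\Delta)$, and the distances $|\beta_K^o-\beta_k^o|$ for $k<r$, $k\ne j$, are bounded away from zero.

Let $\dot\rho=\epsilon^{-1}\partial\rho/\partial t^\top$ at $t=0$.

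**Lemma S1.** *We have $|\dot\rho|\le Ce^{C|z|}$. For $\theta\in\Theta$ with $|t_3|\le1/2$,*
$$|\rho(\theta)-\rho-\epsilon\dot\rho t|\le Ce^{C|z|}\epsilon|t|\eta .$$

*Proof.* First change $t_3$, with $(\xi,w)$ held at the true value. By (S1), the varying part of $u_\theta$ is $\pi_K^oe^{\gamma_j^{o\top}z}\chi(t_3)$, where
$$\chi(s)=(1+s)(e^{a/(1+s)}-1),\qquad a=\delta^{o\top}z .$$
Here $\chi'(0)=e^a-1-ae^a$ and $\chi''(s)=a^2(1+s)^{-3}e^{a/(1+s)}$. Since $|a|\le C\Delta|z|$, both are bounded by $C\Delta^2e^{C|z|}$. The remainder in this step is at most $Ce^{C|z|}\epsilon t_3^2$.

Next move $(\xi,w)$ along a segment, with $\pi_K$ fixed. The partial derivatives of $\rho$ in $(\xi,w)$ are smooth functions of $(\xi,\pi_K,\delta)$ that involve no division by $\pi_K$. For example, $\partial_wu_\theta=ze^{(\gamma_j+\delta)^\top z}$. On bounded sets they are bounded and Lipschitz with constant $Ce^{C|z|}$. Along the segment, $\delta$ runs from $\delta^o/(1+t_3)$ to $\gamma_K-\gamma_j$, so $(\xi,\pi_K,\delta)$ stays within $C\eta$ of its true value. The segment has length at most $\epsilon|t|$, which gives the bound. ∎

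### S3 The Efficient Score

Let $B=\epsilon^{-1}\partial\theta/\partial t^\top$ at $t=0$. The versions of the Appendix quantities in the new coordinates are $\check U=B^\top U$, $\check V=B^\top V$, $\check\psi=B^{-1}\psi$ and $\check\Sigma=B^{-1}\Sigma B^{-\top}$. Since $U$ vanishes on samples $0,r,\dots,K-1$,
$$\bar f\,\mathbb E(\rho_sU\mid X)=\partial_\theta f_{s,\theta}=-\bar f\,\mathbb E(\partial_\theta\rho_s\mid X)\quad\text{at }\theta^o. \tag{S2}$$
With $g=g(\theta^o)$, define $D_L=\mathbb E(g\check U^\top)$. By (S2), its blocks are $-\mathbb E(h_l\dot\rho)$. A star denotes a limit as $N\to\infty$.

**Lemma S2.** *For each $s$ and $l$, the functions $\sqrt{f_s}\,\check U$, $\sqrt{f_s}\,\check\psi$ and $\sqrt{f_s}\,h_l\rho$, evaluated at $S=s$, converge almost everywhere and have envelopes in $L^2(\mu)$. There is an $L_0$ such that $|D_Lt|\ge c|t|$ for all $L\ge L_0$ and all $t$.*

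*Proof.* We have $\check U=\dot f_S/f_S$, where $\dot f_s=\epsilon^{-1}\partial_tf_{s,\theta}$ at zero. Split a direction $\tau$ into blocks $\tau_{\gamma_k},\tau_{\pi_k},\tau_w,\tau_3$. Then $\tau^\top\dot f_k=(\tau_{\gamma_k}^\top z)f_k$ for $1\le k<r$, and
$$\begin{aligned}\tau^\top\dot f_{\rm te}={}&\sum_{k=1}^{r-1}(\tau_{\gamma_k}^\top z)\{\pi_k^of_k+1(k=j)\pi_K^of_K\}+\sum_{k=1}^{K-1}\tau_{\pi_k}(f_k-f_0)\\&+(\tau_w^\top z)f_K+\tau_3\Delta^{-2}\{f_K-f_j-(\delta^{o\top}z)f_K\}.\end{aligned} \tag{S3}$$

*Convergence.* If $\Delta_*>0$, the coefficient of $\tau_3$ converges and is bounded by $C(f_j+|z|f_K)$. If $\Delta_*=0$, then $\beta_j^o=\beta_K^*$, and the coefficient converges to $-\frac12(\bar\delta^\top z)^2f_j$. It is then bounded by $C|z|^2(f_j+f_K)$, since $|e^a-1-ae^a|\le a^2\max(1,e^a)/2$.

By C1, $f_{\rm te}\ge c\sum_{k<K}f_k$. Also $f_K^2/f_{\rm te}\le Ce^{2\gamma_K^{o\top}z}f_0$, and $f_K^2/f_{\rm te}\le Cf_K$ if $\pi_K^*>0$. The supremum of $|z|^4e^{\beta^\top\phi}$ over a small neighborhood of each point in C2 is $F_0$-integrable. This proves the claim for $\check U$. The claim for $h_l\rho$ holds because $z$ is bounded where $h_l\neq0$.

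For almost every $x$, the set $\{s:f_s(x)>0\}$ is the same for all $N$ and in the limit. On this set, the coordinates $\rho_s$ with $f_s(x)>0$ are linearly independent and the others vanish. The finite-dimensional projections defining $\Pi$ therefore converge. Since $\mathbb E(|\check V|^2\mid X)\le\mathbb E(|\check U|^2\mid X)$, the claim holds for $\check V$ too.

*Rank.* Suppose $\tau^\top\dot f_s^*=0$ for all $s$. Assumption 2(ii) or 3(ii) first gives $\tau_{\gamma_k}=0$.

If $\Delta_*>0$, the functions $f_0,\dots,f_{K-1},zf_K^*$ are linearly independent. The coefficients of $f_0,\dots,f_{K-1}$ in the limit of (S3) sum to $-\tau_3/\Delta_*^2$. Hence $\tau_3=0$, and then $\tau=0$.

If $\Delta_*=0$, apply Assumption 3(ii) to the limit of (S3). The quadratic term gives $\tau_3=0$, and the linear term shows that the slope part of $\tau_w$ is zero. Integrating shows that its intercept is zero. Linear independence of the known classes then gives $\tau=0$.

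Thus the decreasing kernels of the matrices $D_L^*$ have trivial intersection, and some $D_{L_0}^*$ is injective. This proves the last claim. Since $D_{L_0}^*=\mathbb E_*(g_*\check V_*^\top)$, the matrix $\mathbb E_*(\check V_*\check V_*^\top)$ is nonsingular. So $\psi$ is well defined, and the claim follows for $\check\psi=\{\mathbb E(\check V\check V^\top)\}^{-1}\check V$. ∎

We have $\mathbb E\check\psi=0$, and Lemma S2 gives the Lindeberg condition. Hence
$$\check\Sigma\to\check\Sigma_*,\qquad Y_N:=N^{-1/2}\sum_{i=1}^N\check\psi(S_i,X_i)\overset d\to N(0,\check\Sigma_*). \tag{S4}$$

The next lemma accounts for the fixed sample sizes. It plays the role of the free intercept in Prentice and Pyke (1979).

**Lemma S3.** *If $v\in\mathcal R$ and $\mathbb E(vU)=0$, then $\mathbb E(v\mid S)=0$.*

*Proof.* Write $v=\sum_sh^{(s)}\rho_s$. Then $h^{(s)}\in L^2(F_s)$, and by (S2), $\sum_s\int h^{(s)}\partial_\theta f_{s,\theta}\,d\mu=0$. The coordinate $\alpha_K$ gives $\int h^{(\rm te)}dF_K=0$. The coordinates $\pi_k$ then give $\int h^{(\rm te)}dF_k=0$ for all $k$. The coordinates $\alpha_k$ give $\int h^{(k)}dF_k=0$ for $1\le k<r$. Each $\mathbb E(v\mid S=s)$ is a linear combination of these integrals. ∎

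For deterministic $L\to\infty$, write $D=D_L$ and put
$$\Omega=\mathbb E\,{\rm Var}(g\mid S)+L^{-1}{\rm Id},\qquad H=D^\top\Omega^{-1}D,$$
$$Z=\sqrt N\hat M_{1:L}(\theta^o),\qquad \bar y=H^{-1}D^\top\Omega^{-1}Z .$$

**Lemma S4.** *$H^{-1}-\check\Sigma\to0$ and $\bar y=Y_N+o_p(1)$.*

*Proof.* Fix a vector $a$, and call $b$ feasible if $D^\top b=a$. The minimum of $b^\top\Omega b$ over feasible $b$ is $a^\top H^{-1}a$, attained at $b_N=\Omega^{-1}DH^{-1}a$.

Put $v_b=b^\top g-a^\top\check\psi\in\mathcal R$. Since $\mathbb E(\check\psi\check U^\top)={\rm Id}$, we have $\mathbb E(v_b\check U)=D^\top b-a$. For feasible $b$, the function $v_b$ is therefore orthogonal to $\check\psi$, and $\mathbb E(v_b\mid S)=0$ by Lemma S3. Consequently
$$b^\top\Omega b=a^\top\check\Sigma a+\mathbb Ev_b^2+|b|^2/L. \tag{S5}$$

The coordinates of the functions $h_l\rho_*$ span a dense subspace of $\mathcal R_*$. Indeed, if $v\in\mathcal R_*$ is orthogonal to all of them, then $\mathbb E_*(v\rho_*\mid X)=0$, so $v=\Pi_*v=0$.

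Given $\zeta>0$, Lemma S2 thus provides a fixed, finitely supported $b$ with $\mathbb Ev_b^2\le\zeta^2$ for large $N$. By Cauchy–Schwarz, $|D^\top b-a|\le C\zeta$. Changing the first $rL_0$ coordinates of $b$ by at most $C\zeta$ makes it feasible and bounded, with $\mathbb Ev_b^2\le C\zeta^2$. Here $C$ does not depend on $\zeta$.

Since $\zeta$ is arbitrary and $L\to\infty$, (S5) gives $a^\top(H^{-1}-\check\Sigma)a\to0$ and $\mathbb Ev_{b_N}^2\to0$. Finally, $a^\top(\bar y-Y_N)=N^{-1/2}\sum_iv_{b_N}(S_i,X_i)$ has mean zero and variance $\mathbb Ev_{b_N}^2$. ∎

### S4 Global Separation

For a finitely supported signed measure $\nu$ on $\mathbb R^q$, put $G_\nu(y)=\int e^{\beta^\top y}d\nu(\beta)$. For a multi-index $\lambda$, put $\nu_\lambda=\int\beta^\lambda d\nu$.

**Lemma S5.** *Under Assumption 3(ii), fix an integer $a$ and a bounded set in $\mathbb R^q$. There are $L_1$ and constants $C_\lambda$ such that, for every $b$ and every $\nu$ supported on at most $a$ points of that set,*
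$$|b|+|\nu_\lambda|\le C_\lambda\max_{l\le L_1}\Big|\int h_l\Big\{G_\nu(\phi)f_0+\sum_{k=r}^{K-1}b_kf_k\Big\}d\mu\Big| .$$

*Proof.* List the atoms as $\beta^{(1)},\dots,\beta^{(a)}$, allowing zero weights. For each coordinate $i$, the polynomial $P_i(\beta_i)=\prod_{n=1}^a(\beta_i-\beta_i^{(n)})$ vanishes on them. The moments therefore satisfy a linear recurrence of order $a$ in each coordinate, with bounded coefficients. Put
$$\|(b,\nu)\|=|b|+\max_{\lambda\in\{0,\dots,a-1\}^q}|\nu_\lambda| .$$
Induction gives $|\nu_\lambda|\le C^{|\lambda|}\|(b,\nu)\|$, so it suffices to bound $\|(b,\nu)\|$.

If no such bound holds, there is a sequence with $\|(b,\nu)\|=1$ along which the integral tends to zero for every $l$. Pass to a subsequence on which $b$, the atoms and all moments converge. Then $G_\nu(y)=\sum_\lambda\nu_\lambda y^\lambda/\lambda!$ converges locally uniformly, with its derivatives, to an entire function $G$. The limiting pair $(b,G)$ is nonzero.

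The equations $P_i(\partial_i)G_\nu=0$ pass to the limit. So in each variable, $G$ solves a constant-coefficient differential equation with real characteristic roots. It lies in the tensor product of the solution spaces, and is therefore an exponential polynomial. As $\phi$ is bounded where $h_l\neq0$, the integrals also pass to the limit. Hence $G(\phi)f_0+\sum_kb_kf_k=0$, contradicting Assumption 3(ii). ∎

**Lemma S6.** *Let $L_N\to\infty$ and $d(\theta)=\max_{l\le L_N}2^{-l}|M_l(\theta)|$.*

*(a) Under Assumption 3(i)–(ii) alone, $\kappa_N(\theta)\le C\{\kappa+\sqrt Nd(\theta)\}$ on $\Theta$.*

*(b) Under the conditions of Theorem 1, let $a_N=o(\epsilon)$. For large $N$, every $\theta\in\Theta$ with $d(\theta)\le a_N$ satisfies $|t(\theta)|\le Cd(\theta)/\epsilon$.*

*Proof.* Assume 3(i)–(ii), and write $d=d(\theta)$, which is bounded on $\Theta$. Apply Lemma S5 to each coordinate of (3). For $1\le k<r$, the moments of orders zero and one give $\gamma_k-\gamma_k^o=O(d)$. The test coordinate gives $\pi_k-\pi_k^o=O(d)$ for $r\le k<K$. With $\omega=\pi_Ke^{\alpha_K}$, it also gives, for each fixed polynomial $p$,
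$$\sum_{k<r}(\pi_k-\pi_k^o)e^{\alpha_k^o}p(\beta_k^o)+\omega p(\beta_K)-\omega^op(\beta_K^o)=O(d). \tag{S6}$$

Define
$$p_k(\beta)=\prod_{i<r,\,i\ne k}|\beta-\beta_i^o|^2,\qquad W=\omega p_j(\beta_K),\qquad b=\beta_K-\beta_j^o .$$
Since $\beta_j^o$ is the nearest known slope, $p_j(\beta_K^o)\ge c$ and $W^o\asymp\pi_K^o$. In (S6), take $p$ to be $p_j$ times a coordinate of $\beta-\beta_j^o$, and then $p_j$ times $|\beta-\beta_j^o|^2$. These polynomials vanish at all known slopes, so
$$Wb=W^ob^o+O(d),\qquad W|b|^2=W^o\Delta^2+O(d). \tag{S7}$$
The known slopes are distinct, so $W|b|^2\ge c\,\pi_K\min_{k<r}|\beta_K-\beta_k^o|^2$. Together with $\beta_k-\beta_k^o=O(d)$, this proves (a).

For (b), we first show that $\eta\to0$ along any sequence with $d\le a_N$. Under Assumption 2, every limit point is compatible and so equals $\theta^o$, which suffices.

Under Assumption 3, (S7) gives
$$\frac{W|b|}{W^o\Delta}\to1,\qquad\frac{W|b|^2}{W^o\Delta^2}\to1 .$$
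Thus $W/W^o\to1$. The first equation of (S7) then gives $\beta_K-\beta_K^o\to0$, and hence $\omega/\omega^o\to1$. Taking $p=p_k$ in (S6) gives $\pi_k-\pi_k^o=o(\pi_K^o)$ for $k<r$. The same already holds for $r\le k<K$. The proportions sum to one, so $t_3\to0$, and then $\alpha_K-\alpha_K^o\to0$. Thus $\eta\to0$.

Lemmas S1 and S2 now give $Cd\ge|M_{1:L_0}(\theta)|\ge\epsilon(c-C\eta)|t|$, which proves (b). ∎

### S5 A Least Informative Path

Keep the known classes fixed. For $0\le\lambda\le\lambda_0$, with $\lambda_0\le1$ a small constant, define $\theta(\lambda)$ by
$$\pi_K=(1+\lambda)\pi_K^o,\qquad\pi_j=\pi_j^o-\lambda\pi_K^o,\qquad\beta_K=\beta_j^o+\frac{\beta_K^o-\beta_j^o}{1+\lambda}.$$
The intercept $\alpha_K$ normalizes $f_K$, and the other parameters are unchanged.

**Lemma S7.** *Under C1–C2 alone, the Fisher information for $\lambda$ in one test observation is at most $C\epsilon^2$ on $[0,\lambda_0]$.*

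*Proof.* Let $f_{[a]}$ be the normalized tilt with slope $\beta_j^o+a(\beta_K^o-\beta_j^o)$. With $a=1/(1+\lambda)$,
$$\partial_\lambda f_{{\rm te},\theta(\lambda)}=\pi_K^o\{f_{[a]}-f_{[0]}-a\,\partial_af_{[a]}\}.$$
If $\Delta_*=0$, then $|\partial_a^2f_{[a]}|\le C\Delta^2|z|^2e^{\Delta|z|}f_j$ on $[0,1]$. By Taylor's theorem, the display is bounded by $C\epsilon|z|^2e^{\Delta|z|}f_j$. If $\Delta_*>0$, it is bounded by $C\epsilon(f_j+|z|f_{[a]})$, and the slope stays near $\beta_K^*$ for small $\lambda_0$. Square these bounds, use $f_{{\rm te},\theta(\lambda)}\ge c\sum_{k<K}f_k+\pi_K^of_{[a]}$, and integrate using C2 as in Lemma S2. ∎

### S6 Proof of Theorem 1

*Step 1: the pilot.* Where $h_l\neq0$, we have $|z|\le C+\log l$. Expand $e^{\gamma^\top z}$ as a power series in $\gamma$. The centered average of $h_lz^\lambda$ in any sample has standard deviation at most $C(C+\log l)^{|\lambda|}N^{-1/2}$. Summing the series gives, for any true value,
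$$E\sup_{\Theta}|\hat M_l-M_l|\le Cl^CN^{-1/2}. \tag{S8}$$
Hence $\sup_\Theta\max_{l\le N}2^{-l}|\hat M_l-M_l|=O_p(N^{-1/2})$. With $L_N=N$, it follows that $d(\tilde\theta)=O_p(N^{-1/2})=o_p(\epsilon)$. Lemma S6(b) gives $t(\tilde\theta)=O_p(1/\kappa)$, so $\tilde\kappa/\kappa\to1$ in probability.

With probability tending to one, $L$ is therefore one of three deterministic sequences of order $\log\kappa$. The leading terms below do not depend on $L$, so we may treat $L$ as deterministic. Write $O_p^+(a)$ for $O_p(L^Ca)$ with some constant $C$. Then $O_p^+(\kappa^{-s})=o_p(1)$ for every $s>0$. Note also that $N^{-1/2}\le C/\kappa$.

The eigenvalues of $\Omega$ and $\hat\Omega$ lie in $[L^{-1},CL^C]$. By Lemma S1, $g(\tilde\theta)-g=O_p^+(N^{-1/2})$ uniformly over the observations. Chebyshev's inequality then gives $\hat\Omega-\Omega=O_p^+(N^{-1/2})$, and the same bound holds for the inverses.

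*Step 2: localization.* Put $y=\kappa t$. We have $Z=O_p^+(1)$, so $Q(\theta^o)=O_p^+(1)$. By (S8), $M_{1:L}(\theta)=O_p^+(N^{-1/2})=o_p(\epsilon)$ uniformly on
$$\{\theta\in\Theta:Q(\theta)\le Q(\theta^o)+\chi^2_{1,1-\alpha}\}.$$
By Lemma S6(b), this set lies in $\{|y|\le\kappa^{1/4}\}$ with probability tending to one. It contains $\hat\theta$, the minimizers under $\pi_k=\pi_k^o$, and all points that contribute to $\mathcal C_k$.

*Step 3: quadratic approximation.* The stacked averages of the $h_l\dot\rho$ equal $-D+O_p^+(N^{-1/2})$. By Lemma S1, uniformly on $|y|\le\kappa^{1/4}$,
$$\sqrt N\hat M_{1:L}(\theta)=Z-Dy+O_p^+(|y|N^{-1/2}+|y|^2/\kappa)=Z-Dy+O_p^+(\kappa^{-1/2}).$$
Since $Z-Dy=O_p^+(\kappa^{1/4})$ on this ball, it follows that
$$Q(\theta)=Q_0+(y-\bar y)^\top H(y-\bar y)+O_p^+(\kappa^{-1/4}), \tag{S9}$$
where $Q_0$ does not depend on $\theta$. The eigenvalues of $H$ lie in $[cL^{-C},CL^C]$. Both $\bar y$ and its $H$-orthogonal projection onto any subspace are $O_p^+(1)$, so they lie in the ball with probability tending to one. Writing $\hat y=\kappa t(\hat\theta)$, (S9) and Lemma S4 give
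$$\hat y=\bar y+O_p^+(\kappa^{-1/8})=Y_N+o_p(1). \tag{S10}$$

*Step 4: part (i).* We have exactly $\sqrt N(\pi_k-\pi_k^o)=a_k^\top y$ for a vector $a_k$, and $\sigma_k^2=a_k^\top\check\Sigma a_k$. Since $\sqrt N(\xi-\xi^o)=y_1$ and $\sqrt N(\pi_K-\pi_K^o)=y_3/\Delta^2$, we get $|a_k|\asymp\Delta^{-2}$ for $k\in\{j,K\}$ and $|a_k|\asymp1$ otherwise. By (S4), $\sigma_k\le C|a_k|$.

The matrix $\check\Sigma_*$ may be singular, so the lower bound needs an argument. Take a path in the model that fixes the known classes and has velocity $\dot\theta$. Its score $U^\top\dot\theta$ has mean zero in each sample, and $\dot\theta=\mathbb E(\psi U^\top\dot\theta)$. Cauchy–Schwarz gives
$$|\dot\pi_k|\le\sigma_k\{\mathbb E(U^\top\dot\theta)^2\}^{1/2}.$$
For $k\in\{j,K\}$, the path of Lemma S7 gives $\pi_K^o\le C\sigma_k\epsilon$, that is, $\sigma_k\ge c\Delta^{-2}$. For other $k$, move mass from class $j$ to class $k$. The score $(f_k-f_j)/f_{\rm te}$ is bounded, so $\sigma_k\ge c$.

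Thus $\sigma_k\asymp|a_k|$, and (S4) and (S10) give the limits for the $\hat\pi_k$'s. Under Assumption 2 the change of coordinates is fixed and smooth, so
$$\sqrt N(\hat\theta-\theta^o)=N^{-1/2}\sum_i\psi(S_i,X_i)+o_p(1). \tag{S11}$$

*Step 5: part (ii).* The constraint $\pi_k=\pi_k^o$ is the hyperplane $a_k^\top y=0$. By Lemma S4 and Step 4, $a_k^\top H^{-1}a_k/\sigma_k^2\to1$. Minimizing (S9) with and without the constraint gives
$$R_{N,k}(\pi_k^o)=\frac{(a_k^\top\bar y)^2}{a_k^\top H^{-1}a_k}+o_p(1)=\frac{(a_k^\top Y_N)^2}{\sigma_k^2}+o_p(1)\overset d\to\chi^2_1 .$$
By (S9), the set $\{Q\le Q(\hat\theta)+\chi^2_{1,1-\alpha}\}$ lies between two $H$-ellipsoids centered at $\bar y$, with squared radii $\chi^2_{1,1-\alpha}\pm o_p(1)$. Applying $a_k^\top$ gives the endpoints.

*Step 6: part (iii).* The lower orthants form a Vapnik–Chervonenkis class, so their empirical processes are asymptotically equicontinuous uniformly in the underlying law (van der Vaart and Wellner, 1996, Section 2.8). Also, $F_{\rm te}$ converges in total variation. By the Lindeberg theorem, the processes $\sqrt N(\hat F_s-F_s)$ of the observed samples and $Y_N$ have a joint mean-zero Gaussian limit. For the novel class, write
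$$\begin{aligned}\hat\pi_K(\hat F_K-F_K)={}&(\hat F_{\rm te}-F_{\rm te})-\sum_{k<K}\hat\pi_k(\hat F_k-F_k)\\&-\sum_{k<K}(\hat{\bar\pi}_k-\bar\pi_k^o)F_k-\frac{\hat y_3}{\sqrt N\Delta}\cdot\frac{F_K-F_j}{\Delta}.\end{aligned}$$
Multiply by $\sqrt N\Delta$ and use (S10). The result follows because $\hat\pi_K/\pi_K^o\to1$ in probability and, by C2, $(f_K-f_j)/\Delta$ converges in $L^1(\mu)$. ∎

### S7 Proofs of Theorems 2 and 3

*Theorem 2(i).* Evaluate all quantities at the limiting sample fractions. Take a vector $\tau$ and a bounded function $\zeta(S,X)$ with $\mathbb E(\rho\zeta\mid X)=0$. In the definition of $f_{s,\theta}$, put $\theta=\theta^o+\lambda\tau$, and replace $f_k$ by $\{1+\lambda\zeta(k,\cdot)\}f_k$ for $k\in\{0,r,\dots,K-1\}$. The condition on $\zeta$ determines its values on the other samples, and shows that the logarithmic derivative at $\lambda=0$ is $\tau^\top U+\zeta$.

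Normalize each resulting measure. The path then lies in model (1)–(2), because normalization changes only the intercepts and proportions. By C2 it is differentiable in quadratic mean, with score
$$v=\tau^\top U+\zeta-\mathbb E(\tau^\top U+\zeta\mid S),$$
and its parameter has a derivative $\dot\theta$. These scores form a linear space, and the paths at $\lambda=N^{-1/2}$ are locally asymptotically normal with squared norm $\mathbb Ev^2$.

Differentiating the conditional moment restriction along the path and using (S2) gives $\mathbb E(\rho v\mid X)=\mathbb E(\rho U^\top\mid X)\dot\theta$. Hence $\Pi v=V^\top\dot\theta$. With $\bar\psi=\psi-\mathbb E(\psi\mid S)$, it follows that $\mathbb E(\bar\psi v)=\mathbb E(\psi v)=\dot\theta$. So $\bar\psi$ is a gradient of $\theta$.

Each coordinate of $V-U$ is conditionally orthogonal to $\rho$. Truncation to sets $\{x:\max_s|(V-U)(s,x)|\le i\}$ shows that it is an $L^2$ limit of admissible functions $\zeta$. Thus $\bar\psi$ lies in the closure of the scores and is the canonical gradient.

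Under local asymptotic normality, the convolution theorem states that every regular limit law has as a convolution factor the centered normal law with the covariance of the canonical gradient (van der Vaart and Wellner, 1996, Theorem 3.11.2). That covariance is $\lim\Sigma$. Centering within samples leaves the sum in (S11) unchanged, so $\hat\theta$ has influence function $\bar\psi$. Le Cam's third lemma shows that it is regular.

*Theorem 2(ii).* The $K+q+1$ derivatives of $f_{{\rm te},\theta}$ in $(\pi_1,\dots,\pi_K,\gamma_K)$ lie in the span of the functions in Assumption 2(ii). If that assumption fails, some $\tau\ne0$ supported on these coordinates has $\tau^\top U=0$. Integrating this identity shows that $\int e^{\gamma_K^\top z}dF_0=1+O(\lambda^2)$ along $\theta^o+\lambda\tau$. The path above with $\zeta=0$ therefore has score zero and $\dot\theta=\tau$. The laws of the data at $\lambda=0$ and $\lambda=N^{-1/2}$ merge in total variation. A regular limit law would then be invariant under translation by $\tau$, which is impossible.

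*Theorem 2(iii).* By Lemma S7, the Hellinger distance between the test distributions at $\theta^o$ and $\theta(\lambda)$ is at most $C\lambda\epsilon$. The training distributions agree, so the total variation distance between the laws of the data is at most $C\lambda\kappa_N$. Take $\theta'=\theta(\lambda)$ with $\lambda=\lambda_1\min(1,\kappa_N^{-1})$, where $\lambda_1\le\lambda_0$ makes this distance at most $1/2$. Then $\kappa_N(\theta')\le\kappa_N$ and
$$\pi_K'-\pi_K^o=\lambda_1\min(\pi_K^o,N^{-1/2}\Delta^{-2}).$$
The two error probabilities of any test sum to at least $1/2$. Apply this to the test that selects the value of $\pi_K$ nearer to the estimator. ∎

*Theorem 3.* By compactness, it suffices to consider sequences in $\mathcal K$ along which $\theta^o$ converges and $\kappa_N$ converges in $[0,\infty]$. By (S8), $\hat d(\theta^o)=O_p(N^{-1/2})$. So the second set in the definition of $\mathcal C_k^+$ covers with probability tending to one.

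If $\kappa_N\to\infty$, the first set has limiting coverage $1-\alpha$ by Theorem 1, and a union bound applies. If $\kappa_N$ is bounded, then $d(\tilde\theta)=O_p(N^{-1/2})$ and Lemma S6(a) give $\tilde\kappa=O_p(1)$. The second set is then used with probability tending to one. The final claim follows from $\tilde\kappa/\kappa_N\to1$. ∎

### S8 Proof of Proposition 1

Let $A=1+\sum_{k=1}^K\lambda_k(e^{\gamma_k^\top z}-1)$. The blocks defining $W_*$ in Liu et al. (2025a) form the expected Hessian of $\log(f_{S,\theta}/f_0)-\log A$ in $(\theta,\lambda)$. It is evaluated at $\theta^o$ and $\lambda_k=c_k+c_{\rm te}\pi_k^o$, with $c_K=0$. The matrix $-W_*$ is the Schur complement of the $\lambda$ block. The substitution $\lambda_k=c_k+c_{\rm te}\pi_k+\lambda_k'$ leaves this complement unchanged.

At $\lambda'=0$ we have $Af_0=\sum_sc_sf_{s,\theta}$. The function is then the conditional log-likelihood of $S$ given $X$, up to a constant. When $r=K$, $\Pi$ is conditional centering given $X$, so the conditional score is $V$ and the $\theta$ block is $-\mathcal I$.

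The gradient in $\lambda'$ is $-T$, where $T_k=(e^{\gamma_k^\top z}-1)/A$, and the $\lambda'$ block is $\mathbb E(TT^\top)$. In the conditional model, $T=\mathbb E_\theta(b\mid X)$, where
$$b_k=\iota_k-\iota_0\quad(1\le k<K),\qquad b_K=\Big(\iota_{\rm te}-\iota_0-\sum_{k=1}^{K-1}\pi_kb_k\Big)\Big/\pi_K .$$
For every $\theta$ near $\theta^o$, these form a basis of the mean-zero functions of $S$. In particular $\mathbb E(\partial_\theta b)=0$, so the mixed block is $-\Lambda$, where $\Lambda=\mathbb E(bV^\top)$. Thus
$$W_*=\mathcal I+\Lambda^\top\{\mathbb E(TT^\top)\}^{-1}\Lambda .$$

If $\tau^\top V=0$, then $W_*\tau=0$. So nonsingularity of $W_*$ implies that of $\mathcal I$. By the first two sentences of the proof of Theorem 2(ii), it also implies Assumption 2(ii).

By Lemma S3, $\Pi b=b-T$ lies in the span of $V$. Hence $b-T=\Lambda\psi$ and $\mathbb E(bb^\top)=\mathbb E(TT^\top)+\Lambda\mathcal I^{-1}\Lambda^\top$. The Woodbury identity now gives
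$$W_*^{-1}=\mathcal I^{-1}-\mathbb E(\psi b^\top)\{\mathbb E(bb^\top)\}^{-1}\mathbb E(b\psi^\top)={\rm Var}(\psi)-{\rm Var}\{\mathbb E(\psi\mid S)\}=\Sigma .\qquad∎$$
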